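# Curvature Estimation for Neural Networks Cannot Be Derandomized

Claude

*Autonomous unpublished manuscript*

## Abstract

At a perfect fit, a few random backward passes estimate the trace of a network's loss Hessian to constant relative error. The deterministic estimators of the same cost, from Becker and Le Cun's to HesScale, have no accuracy guarantee. We prove that, in the real-arithmetic model, no such guarantee is possible, however weak. For fully connected networks of width $n$ with at least two hidden layers, deterministic estimation within any finite factor takes $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This is also the exponent of exact computation. For an explicit family of networks with $s$ parameters, it takes $\Omega(s\log s)$ operations, while sampling takes $O(s)$. Both bounds are unconditional. They also cover the Hessian diagonal, the largest eigenvalue, and randomized algorithms that return certified upper bounds.

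## 1 Introduction

The diagonal, the trace and the largest eigenvalue of the loss Hessian are used to precondition training, prune weights and measure flatness. Computing them exactly is expensive, so they are estimated at about the cost of a gradient.

There are two families of estimators. Monte Carlo methods send random vectors backward through the network [Hutchinson, 1989; Chapelle and Erhan, 2011; Martens et al., 2012]. They have guarantees that hold with high probability. Deterministic methods propagate a truncated second-order recursion [Becker and Le Cun, 1988; Elsayed et al., 2024]. They can be more accurate in experiments but, as Martens et al. [2012] observe, they have no guarantee. This leaves open whether some deterministic method, free to inspect every weight and activation, is both as cheap as backpropagation and provably accurate.

We answer this question negatively. ***An algorithm that never mistakes huge curvature for small curvature, and usually recognizes small curvature, cannot run in linear time on all networks.***

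The reason is geometric. Suppose that the network's Jacobian has the form $\Phi(w)-B$, where $B$ is a matrix of weights. To conclude that the curvature is small, the algorithm's comparisons must confine $B$ to a thin tube around $\Phi(w)$. We turn these comparisons into a barrier function, whose minimizer follows $\Phi(w)$. Backpropagating through the barrier then recovers every entry of $\Phi$.

**Contributions.** **(1.)** For any architecture with skip connections from the first layer to the outputs, a guaranteed estimate of the trace yields the whole Jacobian between those layers, to arbitrary precision. The number of multiplications grows by a factor proportional to the depth (Theorem 2). **(2.)** For fully connected networks, we determine the exponent of guaranteed estimation exactly (Theorem 3). **(3.)** We separate guaranteed estimation from sampling without any assumption on $\omega$ (Theorem 5).

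| Network | Monte Carlo trace | Any guaranteed estimate | Exact trace |
|---|---|---|---|
| Width $n$, a fixed number $\ge2$ of hidden layers | $O(n^2)$ | $\Omega(n^\omega)$ | $n^{\omega+o(1)}$ |
| Section 5.2, with $s$ parameters | $O(s)$ | $\Omega(s\log s)$ | $O(s^{3/2})$ |

## 2 Related Work

The closest result in machine learning is due to Martens et al. [2012]. By a reduction from matrix multiplication, they show that bounded-depth circuits of linear size cannot compute the Hessian diagonal exactly. This does not restrict approximation. The lower bounds for trace estimation of Wimmer et al. [2014] and Meyer et al. [2021] do concern approximation, but they allow access to the matrix only through queries. They therefore say nothing about methods that read the weights.

In algebraic complexity, Lickteig [1990] related the cost of exact membership tests to approximative complexity and matrix multiplication. Bürgisser et al. [1993] gave exact tests that randomness makes cheaper. Bürgisser [2004] used perturbation and Newton iteration to turn an exact test for the graph of a single polynomial into an approximate algorithm for that polynomial. Theorem 1 follows this outline. It differs in allowing tests that answer arbitrarily near the graph, and in recovering a vector-valued map with no loss in the number of coordinates. Both features are needed here. We claim no novelty for the special case of exact tests.

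The analogous question in the bit model, derandomizing Freivalds' [1979] test for matrix products, is studied by Künnemann [2018]. Further techniques are credited where we use them.

## 3 Notation, Curvature and Cost

**Networks.** Let $G$ be a directed acyclic graph with $|G|$ edges and no isolated nodes. Parallel edges are allowed. Its depth is the length of its longest path. For edge labels $w$, its *path matrix* has entries
$$
J_G(w)_{ji}=\sum_{\text{paths }\pi\text{ from source }i\text{ to sink }j}\ \prod_{e\in\pi}w_e .
$$
The network $\mathcal N(G)$ has a scalar input $x$. Further inputs could be set to zero, so this only strengthens the lower bounds. Its pre-activations are
$$
z_i=\theta_i x+b_i\ \ \text{at a source},\qquad z_v=b_v+\sum_{e=(u,v)}\theta_e\,\sigma(z_u)\ \ \text{elsewhere}.
$$
The output $f$ lists the pre-activations of the sinks, and all other nodes are hidden. There are $s=\Theta(|G|)$ parameters. We assume only that $\sigma$ is $C^2$ near some point $z^*$ with $\sigma'(z^*)\ne0$. This covers ReLU, sigmoid, tanh and the identity.

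**Curvature.** The loss is $\frac12\|f-y\|^2$. An instance $(x,y,\theta,b)$ is *admissible* if $f=y$ and $\sigma$ is $C^2$ near every hidden pre-activation. The Hessian in all parameters is then $H=(Df)^\top Df\succeq0$, where $Df$ is the Jacobian in all parameters. We write
$$
\tau=\operatorname{tr}H=\|Df\|_F^2 .
$$
For a vector $\xi$ of independent random signs, one backward pass computes $\|(Df)^\top\xi\|^2$. This has mean $\tau$ and variance at most $2\tau^2$. By Chebyshev's inequality, $O(s/\eta^2)$ operations give relative error $\eta$ with probability $0.99$.

**Cost.** An algorithm is an *algebraic computation tree*. It uses real constants, the operations $+,-,\times,/,\sqrt{\ }$, and comparisons that branch on whether a value is negative, zero or positive. Its *cost* is the largest number of steps on a path.

A *product* is a multiplication of two non-constant values, a division by a non-constant value, or a square root. The *nonlinear cost* counts only products and comparisons, so it is at most the cost.

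An *estimator* for $\mathcal N(G)$ is a random tree, designed for $G$ and defined on all admissible instances. Its cost is the worst case over its randomness. It receives the instance, together with $z_v,\sigma(z_v),\sigma'(z_v),\sigma''(z_v)$ at every hidden node, and returns a number $\hat\tau$.

**Definition.** An estimator is ***reliable*** if there are nondecreasing functions $\alpha,\beta:[0,\infty)\to\mathbb R$, with $\alpha(t)\to\infty$ as $t\to\infty$, such that on every admissible instance
$$
\hat\tau\ge\alpha(\tau)\ \text{ for every outcome of the randomness},\qquad \Pr[\hat\tau\le\beta(\tau)]\ge\tfrac12 . \tag{1}
$$

The functions $\alpha,\beta$ may depend on $G$ in any way. A deterministic algorithm with
$$
\tau/\kappa-\lambda\le\hat\tau\le\kappa\tau+\lambda
$$
is reliable, however large $\kappa$ and $\lambda$ are. Since $H\succeq0$, so is an algorithm with such a guarantee for the largest eigenvalue or any norm of $H$. An algorithm with such a guarantee for each diagonal entry becomes reliable once its outputs are summed.

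A map is ***approximable with $r$ products*** if, for every bounded set and every $\eta>0$, some branch-free program with at most $r$ products computes it within $\eta$ on that set. The program may depend on the set and on $\eta$, but $r$ may not.

**Cited facts.** The *format* of a semialgebraic function is the length of a first-order formula over $\mathbb R$ that defines it, with each real constant counted as one symbol.

- **(F1)** A semialgebraic function is analytic outside a closed null set, and a semialgebraic set has null boundary. On any segment the function is piecewise monotone, and the number of pieces is bounded in terms of its format [Bochnak et al., 1998; van den Dries, 1998].
- **(F2)** If a branch-free program with $r$ products computes a scalar function, reverse-mode differentiation computes its gradient with at most $3r$ products. This holds wherever the divisors are nonzero and the radicands are positive [Baur and Strassen, 1983]. A square root adds just one division to the reverse pass.
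- **(F3)** If the tensor of $k\times k$ matrix multiplication is a limit of tensors of rank at most $r$, then $r\ge k^\omega$ [Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20].
- **(F4)** A subset of $\mathbb R^N$ accepted by a tree of cost $h$ has at most $2^h3^{N+h}$ connected components [Ben-Or, 1983].

## 4 Proof of Hardness

We first turn an estimator into a test, then turn a test into a computation, and finally apply both steps to networks.

**Lemma 1.** *Suppose that $\mathcal N(G)$ has a reliable estimator. For every bounded set $\mathcal K$ of labelings and every $\varepsilon>0$, there is a random tree with input $w$ that*

- *always rejects if $\|J_G(w)\|_F\ge\varepsilon$, and*
- *accepts with probability at least $1/2$ if $w\in\mathcal K$ and $J_G(w)=0$.*

*Its cost exceeds the estimator's by $O(s)$, and its nonlinear cost exceeds the estimator's by at most $1$.*

*Proof.* Set $\theta_i=0$ at the sources, $\theta_e=w_e/\sigma'(z^*)$ on the edges, and $y=0$. Choose the biases so that every hidden pre-activation is $z^*$ and every output is $0$. This instance is admissible for every $x$. For fixed $x$, everything the estimator receives is an affine function of $w$, computable in $O(s)$ steps.

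By the chain rule, $\partial f_j/\partial\theta_i=xJ_G(w)_{ji}$ at a source $i$. Every other entry of $Df$ is a polynomial in $w$ that does not involve $x$. Hence
$$
\tau=x^2\|J_G(w)\|_F^2+\rho(w)
$$
for a polynomial $\rho\ge0$. Put $a=\sup_{\mathcal K}\rho$, and fix $x$ so large that $\alpha(x^2\varepsilon^2)>\beta(a)$. Accept exactly when $\hat\tau\le\beta(a)$. Both properties follow from (1). ∎

The next lemma is a standard kind of estimate in tame geometry [Yomdin and Comte, 2004]. We include a proof.

**Lemma 2.** *Fix $N$, $L$, $\nu>0$ and a bound on the format. There is a constant $C$ with the following property. Every semialgebraic $h:[0,1]^N\to[-1,1]$ of that format is, outside a set of measure at most $\nu$, analytic with all partial derivatives of order at most $L$ bounded by $C$ in absolute value.*

*Proof.* We use induction on $L$. The case $L=0$ is (F1).

On each segment parallel to an axis, $h$ has at most $R$ monotone pieces, where $R$ depends only on the format. Thus $\int|\partial_jh|\le2R$. For $C_1=4RN/\nu$, the set where $|\partial_jh|\ge C_1$ has measure at most $\nu/(2N)$.

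Let $h_j=\partial_jh/C_1$ where the derivative exists and $|\partial_jh|<C_1$, and let $h_j=0$ elsewhere. Derivatives have first-order definitions, so $h_j$ has bounded format. Apply the case $L-1$ to each $h_j$, with exceptional measure $\nu/(2N)$. Near any point where $h$ is analytic and $|\partial_jh|<C_1$, we have $\partial_jh=C_1h_j$. This gives the required bounds outside a set of measure at most $\nu$. ∎

**Theorem 1.** *Let $\Phi:\mathbb R^N\to\mathbb R^m$ be a polynomial map of degree at most $L$, where $L\ge1$. Suppose that for every $\varepsilon>0$ some random tree with input $(w,B)$ and nonlinear cost at most $T$*

- *always rejects if $\|B-\Phi(w)\|\ge\varepsilon$, and*
- *accepts $(w,\Phi(w))$ with probability at least $1/2$, for each $w\in[0,1]^N$.*

*Then $\Phi$ is approximable with $9(L-1)T$ products. If $\Phi$ is bilinear, its tensor is a limit of tensors of rank at most $18T$.*

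*Proof.* Fix $\varepsilon$. We let it tend to zero at the end.

**(1.) Choosing a path.** By Fubini's theorem, some outcome of the random tree accepts $(w,\Phi(w))$ for a set of $w\in[0,1]^N$ of measure at least $1/2$. Fix that tree. For each input, record the results of the comparisons and which radicands vanish. There are at most $3^T$ records. So one accepting record is produced by $(w,\Phi(w))$ on a semialgebraic set $W\subseteq[0,1]^N$ of measure at least $3^{-T}/2$.

Follow this path, and replace the square root of each vanishing radicand by the constant $0$. The result is a branch-free program. We single out two lists of its values:

- the $p_i$ are the compared values and radicands that the record says are zero;
- the $q_j$ are the other compared values, the other radicands, and the divisors.

Let $\Omega$ be the set of $(w,B)$ at which the program is defined, every $q_j$ is nonzero, and every compared $q_j$ has its recorded sign. This set is open, and all values of the program are analytic on it. At a point of $\Omega$ where all $p_i$ vanish, the tree follows the chosen path and accepts.

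For $\mu>0$, define on $\Omega$ the barrier
$$
F(w,B)=\sum_j q_j^{-2}+\mu\sum_i p_i^2 .
$$
Each product or comparison on the path contributes at most one term, and each term needs at most two further products. So $F$ needs at most $3T$ products. By (F2), $\nabla_BF$ needs at most $9T$.

**(2.) The barrier has a minimizer near $\Phi(w)$.** For $w\in W$, put $M_w=F(w,\Phi(w))$. This does not depend on $\mu$. Consider
$$
K_w=\Big\{B:\ (w,B)\in\Omega,\ \ \|B-\Phi(w)\|\le\varepsilon,\ \ \sum_jq_j^{-2}\le M_w+1\Big\}.
$$
This set is compact. Indeed, along a convergent sequence in $K_w$, every $|q_j|$ is at least $(M_w+1)^{-1/2}$. By induction along the program, each value is defined at the limit and is the limit of its values on the sequence. So the limit lies in $K_w$.

The tree rejects on the sphere $\|B-\Phi(w)\|=\varepsilon$. Hence $\sum_ip_i^2$ is positive on the compact, possibly empty, intersection of $K_w$ with this sphere. For all large $\mu$, therefore,
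$$
F(w,B)\ge M_w+1\quad\text{whenever }(w,B)\in\Omega\text{ and }\|B-\Phi(w)\|=\varepsilon. \tag{2}
$$
The set $W'$ of those $w\in W$ that satisfy (2) increases to $W$ as $\mu$ grows. Fix $\mu$ so that $W'$ has measure at least $3^{-T}/4$.

Let $w\in W'$ and let $g\in\mathbb R^m$ satisfy $\|g\|<1/\varepsilon$. Consider the function
$$
B\mapsto F(w,B)-\langle g,B-\Phi(w)\rangle
$$
on the set where $(w,B)\in\Omega$ and $\|B-\Phi(w)\|\le\varepsilon$. Its sublevel set at height $M_w$ contains $\Phi(w)$, is a closed subset of $K_w$, and misses the sphere by (2). So its minimizers form a nonempty compact set of interior points. Let $S(w)$ be the lexicographically least one. Then
$$
\nabla_BF(w,S(w))=g,\qquad \|S(w)-\Phi(w)\|<\varepsilon . \tag{3}
$$

By Sard's theorem, for each $w$ almost every $g$ is a regular value of $\nabla_BF(w,\cdot)$. By Fubini's theorem, we can fix one $g$ with $\|g\|<1/\varepsilon$ that is regular for almost every $w\in W'$. For these $w$, the matrix $\nabla_B^2F(w,S(w))$ is invertible.

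**(3.) The minimizer has nearly the same derivatives as $\Phi$.** Every operand of a product or comparison is an affine combination of the inputs and of at most $T$ earlier products. So the definitions of $W'$ and $S$ are first-order formulas of length bounded in terms of $N,m,L,T$. The numbers $\varepsilon,\mu,g$ enter only as constants.

Apply Lemma 2, with $\nu=3^{-T}/(8m)$, to each coordinate of $(S-\Phi)/\varepsilon$, extended by zero outside $W'$. The exceptional sets cover at most half the measure of $W'$. We therefore find an interior point $w_0$ of $W'$ such that

- $S$ is analytic near $w_0$;
- $\nabla_B^2F(w_0,S(w_0))$ has an inverse $\Lambda$;
- all derivatives of $S-\Phi$ at $w_0$ of order at most $L$ are bounded by $C\varepsilon$, where $C$ does not depend on $\varepsilon$.

Write $S(w_0+u)=\sum_kS_k(u)$, with $S_k$ homogeneous of degree $k$. The map $\Phi$ equals its own Taylor polynomial of degree $L$, and $w_0$ stays in the unit cube. Hence
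$$
\sum_{k=0}^LS_k(w-w_0)\longrightarrow\Phi(w)\quad\text{coefficientwise as }\varepsilon\to0. \tag{4}
$$

**(4.) Extracting the Taylor terms.** The maps $S_0$ and $S_1$ are affine and need no products. For $k\ge2$, the point $\sum_{j<k}\delta^jS_j(u)$ equals $S(w_0+\delta u)-\delta^kS_k(u)+O(\delta^{k+1})$. Expanding $\nabla_BF$ about $S(w_0+\delta u)$ and using (3) gives
$$
-\Lambda\Big[\nabla_BF\Big(w_0+\delta u,\ \sum_{j<k}\delta^jS_j(u)\Big)-g\Big]=\delta^kS_k(u)+O(\delta^{k+1}) \tag{5}
$$
as $\delta\to0$, uniformly for bounded $u$.

The matrix $\Lambda$ is constant. So, given the lower terms, the left side of (5) costs at most $9T$ products. To approximate $S_k$, first fix a small $\delta$, and then supply the lower terms with enough accuracy. This is possible because $\nabla_BF$ is uniformly continuous near $(w_0,S(w_0))$. By induction on $k$, the map $(S_0,\dots,S_k)$ is approximable with $9(k-1)T$ products. With (4), this proves the first claim.

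**(5.) Bilinear maps.** By (5), $S_2$ is the quadratic Taylor term at $u=0$ of
$$
-\Lambda\big[\nabla_BF(w_0+u,\ S_0+S_1(u))-g\big],
$$
which is computed with at most $9T$ products. Following Strassen [1973], expand each value $v$ of this program into homogeneous terms $v_0+v_1+v_2+\cdots$. A relation $v=v'v''$ gives
$$
v_2=v'_0v''_2+v''_0v'_2+v'_1v''_1 .
$$
A division or a square root is such a relation solved for a factor, and the coefficient of the unknown quadratic term is then nonzero. So each product adds at most one product of two linear forms to the span of the quadratic terms. All coordinates of $S_2$ therefore lie in the span of $9T$ such products.

Keep only the monomials with one variable from each of the two arguments of $\Phi$. Each product of linear forms becomes a sum of two bilinear forms of rank one. The resulting tensor has rank at most $18T$, and by step (3.) it tends to the tensor of $\Phi$. ∎

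Let $G^+$ be $G$ with an extra edge from every source to every sink.

**Theorem 2.** *Let $G$ have depth $L$. If $\mathcal N(G^+)$ has a reliable estimator of nonlinear cost $T$, then the entire matrix $J_G$ is approximable with $9(L-1)(T+1)$ products.*

*Proof.* Label the extra edges by the entries of $-B$. The path matrix of $G^+$ is then $J_G(w)-B$, and $J_G$ has degree at most $L$. Apply Lemma 1 to the bounded set of labelings with $w\in[0,1]^{|G|}$ and $B=J_G(w)$. This supplies the hypothesis of Theorem 1 for $\Phi=J_G$. ∎

**Theorem 3.** *Consider the fully connected network with $\ell\ge2$ hidden layers of width $n\ge4$ and $n$ outputs. Every reliable estimator has nonlinear cost at least*
$$
\tfrac1{18}\lfloor n/2\rfloor^\omega-1 .
$$
*For fixed $\ell$, the exact trace can be computed at cost $n^{\omega+o(1)}$. With only one hidden layer, it can be computed at cost $O(n^2)$.*

*Proof.* The path matrix is a product $W_\ell\cdots W_1$ of $n\times n$ label matrices. Let $k=\lfloor n/2\rfloor$. For $k\times k$ matrices $A,X,B$, take
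$$
W_1=\begin{pmatrix}X&0\\B&0\end{pmatrix},\qquad W_2=\begin{pmatrix}A&-I\\0&0\end{pmatrix},
$$
padded with zeros if $n$ is odd. Let all further factors be the identity. The only nonzero block of the path matrix is then $AX-B$.

If the estimator has nonlinear cost $T$, Lemma 1 supplies the hypothesis of Theorem 1 for $\Phi(A,X)=AX$, with nonlinear cost $T+1$. By (F3), $18(T+1)\ge k^\omega$.

For the upper bounds, let $h_{l-1}$ be the input to layer $l$, and let $P_l$ be the Jacobian of $f$ in that layer's pre-activations. Then
$$
\tau=\sum_{l=1}^{\ell+1}\big(1+\|h_{l-1}\|^2\big)\|P_l\|_F^2 .
$$
Here $P_{\ell+1}=I$, and $P_\ell$ is the last weight matrix with rescaled columns. Each earlier $P_l$ takes one matrix multiplication. ∎

## 5 Packing for an Unconditional Separation

Theorem 3 gives a polynomial gap between reliable estimation and sampling if $\omega>2$. We now prove a gap that holds whatever $\omega$ is. The construction packs many copies of a sparse graph into one dense path matrix.

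### 5.1 Copies

Let $G$ have $d$ sources and $d$ sinks, both numbered $0,\dots,d-1$. The graph $G^*$ consists of copies $r=0,\dots,d-1$ of $G$, with labels $w^{(r)}$, together with $d$ new sources and $2d-1$ new sinks. For a parameter $\delta>0$:

- new source $i$ is joined to source $i$ of copy $r$, with label $\delta^{2ri}$;
- sink $k$ of copy $r$ is joined to new sink $k+r$, with label $\delta^{k^2}$.

Thus $|G^*|=d|G|+2d^2$. Write $J^*$ for its path matrix. The quadratic exponents are the device from Strassen's [1987] degeneration of matrix multiplication to a diagonal tensor.

**Lemma 3.** *For $0\le i,r<d$, there is a polynomial $R_{i,r}$ such that*
$$
\delta^{-i^2-2ri}J^*_{i+r,\,i}=J_G(w^{(r)})_{ii}+\delta\,R_{i,r}(\delta,w^{(0)},\dots,w^{(d-1)}).
$$

*Proof.* A path from new source $i$ to new sink $i+r$ through copy $r'$ leaves that copy at its sink $k=i+r-r'$. The exponent of $\delta$ on this path is
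$$
2r'i+k^2=i^2+2ri+(k-i)^2 .
$$
The last term is zero if $r'=r$, and at least $1$ otherwise. ∎

This gives a version of Theorem 2 for sparse graphs, with the cost of the skip connections spread over a batch.

**Theorem 4.** *Let $G$ have depth $L$. The network $\mathcal N((G^*)^+)$ has $O(d|G|)$ parameters. If it has a reliable estimator of nonlinear cost $T$, then the diagonals of the $d$ matrices $J_G(w^{(0)}),\dots,J_G(w^{(d-1)})$ are jointly approximable with $9(L-1)(T+1)$ products.*

*Proof.* The size bound follows from $|G|\ge d$. For fixed $\delta$, the matrix $J^*$ has degree at most $L$ in the labels $w^{(r)}$. As in Theorem 2, it is approximable with the stated number of products. Rescale its entries as in Lemma 3, and let $\delta\to0$. ∎

So an estimator that costs $\gamma$ forward passes would give these diagonals to arbitrary precision, with $O(L\gamma|G|)$ products per member of the batch.

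### 5.2 Paths

We next build a sparse graph whose diagonal entries define a system of equations with very many solutions. The graph is a variant of the alternation product of Hesse [2003] and Lu et al. [2022]. The eigenvalue count follows the trace method of Chazelle and Lvov [2001]. A solution of a square system is *nondegenerate* if the system's Jacobian is invertible there.

**Lemma 4.** *For every sufficiently large integer $K$, with $d=2K^9$, there is a graph $G$ with $d$ sources, $d$ sinks and $4d$ edges that has the following property. For some index set $I$ and some set of $|I|$ edges, with all other edges labeled $1$, the system*
$$
J_G(w)_{ii}=1\qquad(i\in I)
$$
*has at least $D=2^{-d}(K/2)^{d/16}$ nondegenerate complex solutions.*

*Proof.* **(1.) The graph.** Take layers $0,\dots,2K$, each a copy of the group
$$
Z=\mathbb Z_{K^2}\times\mathbb Z_{K^2}\times\mathbb Z_{2K^3}.
$$
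Let $t,u,v$ range over $\{0,\dots,K-1\}$. Join $a\in Z$ in layer $2t$ to $a+(u,0,u^2)$ in layer $2t+1$, and call these edges *variable*. Join $a$ in layer $2t+1$ to $a+(0,v,v^2)$ in layer $2t+2$.

For each of the $d$ triples $i=(a,u,v)$, attach a source to $a$ in layer $0$, and a sink to $a+K(u,v,u^2+v^2)$ in layer $2K$. Each of the four kinds of edge occurs $d$ times. Label all non-variable edges $1$.

**(2.) The diagonal entries are monomials.** A path from source $i=(a,u,v)$ to sink $i$, with steps $u_t,v_t$, satisfies
$$
\sum_tu_t=Ku,\qquad\sum_tv_t=Kv,\qquad\sum_t(u_t^2+v_t^2)=K(u^2+v^2).
$$
These equations hold over the integers, because both sides are nonnegative and smaller than the moduli. They imply $\sum_t[(u_t-u)^2+(v_t-v)^2]=0$, so the path is unique. Therefore
$$
J_G(w)_{ii}=\prod_ew_e^{M_{ie}},
$$
where $M$ is the $d\times d$ incidence matrix of these paths and the variable edges.

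Each row of $M$ has $K$ ones. So does each column, since an edge and a choice of $v$ determine the path.

Suppose that two paths share variable edges at times $t\ne t'$. They then have the same $u$, and $(t-t')(v-v')\equiv0\pmod{K^2}$. This forces $v=v'$, so the paths coincide. Distinct rows thus share at most one column.

**(3.) A large minor.** By step (2.),
$$
\operatorname{tr}(MM^\top)=dK,\qquad\operatorname{tr}\big((MM^\top)^2\big)=d\big(K^2+K(K-1)\big)\le2dK^2 .
$$
The eigenvalues of $MM^\top$ that are at least $K/2$ have sum at least $dK/2$. By Cauchy–Schwarz, there are at least $d/8$ of them. Hence $\det(\mathrm{Id}+MM^\top)\ge(K/2)^{d/8}$.

By Cauchy–Binet, this determinant is the sum of the squares of all minors of $M$, including the empty one. There are at most $4^d$ minors. So some square submatrix $M'$ has $|\det M'|\ge D$. For large $K$ we have $D>1$, so $M'$ is not empty.

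**(4.) The solutions.** Let $I$ index the rows of $M'$, and keep only the edges that index its columns as unknowns. The points with coordinates $w_e=\exp(2\pi\sqrt{-1}\,\phi_e)$, for
$$
\phi\in(M')^{-1}\mathbb Z^{|I|}/\mathbb Z^{|I|},
$$
are $|\det M'|$ distinct solutions. At each one, the Jacobian is $M'\operatorname{diag}(1/w_e)$, which is invertible. ∎

**Theorem 5.** *There is an explicit infinite family of networks, with $s$ parameters, on which every reliable estimator has cost $\Omega(s\log s)$.*

*Proof.* **(1.) Many isolated zeros.** Take $G$ and $I$ from Lemma 4, and form $G^*$. In each copy, keep the $|I|$ chosen labels as complex unknowns. Consider the square system
$$
\delta^{-i^2-2ri}J^*_{i+r,\,i}=1\qquad(i\in I,\ 0\le r<d). \tag{6}
$$
By Lemma 3, it is polynomial in $\delta$. At $\delta=0$, it splits into $d$ independent copies of the system in Lemma 4. By the implicit function theorem, we can fix a small $\delta>0$ for which (6) has at least $D^d$ isolated solutions.

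Pass to $(G^*)^+$, with the extra edges labeled by $-B$. Fix $B_{i+r,i}=\delta^{i^2+2ri}$ for the entries that occur in (6), and let all other entries of $B$ be complex unknowns. The equation $J^*-B=0$ says that (6) holds and that the new unknowns equal the corresponding entries of $J^*$. So it has at least $D^d$ isolated solutions, in $d(2d-1)$ complex unknowns.

**(2.) A real network.** Replace each node by two nodes. Replace each edge with label $a+b\sqrt{-1}$ by four edges, labeled by the entries of
$$
\begin{pmatrix}a&-b\\b&a\end{pmatrix}.
$$
This substitution respects sums and products. So the path matrix of the resulting graph $G'$ vanishes exactly when $J^*-B$ does.

The network $\mathcal N(G')$ has $s=\Theta(d^2)$ parameters, and its architecture depends only on $K$. Its labels are constants or signed copies of $N\le4d^2$ real unknowns. As a function of these unknowns, $J_{G'}$ has at least $D^d$ isolated zeros.

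**(3.) Counting components.** Choose $\lceil D^d\rceil$ of these zeros. Surround them by disjoint closed balls that contain no other zero. Let $\varepsilon>0$ be the minimum of $\|J_{G'}\|_F$ on the boundary spheres.

Given a reliable estimator of cost $T$, apply Lemma 1 with this $\varepsilon$, taking the chosen zeros as $\mathcal K$. By averaging, some tree of cost $h=T+O(s)$ accepts at least half of the chosen zeros and rejects every point of every sphere. Its accepted set has at least $D^d/2$ connected components. By (F4),
$$
2^h3^{N+h}\ge D^d/2 .
$$
Now $N=O(s)$, while
$$
\log_2D^d=d^2\Big(\tfrac1{16}\log_2\tfrac K2-1\Big)=\Omega(s\log s).
$$
Hence $T=\Omega(s\log s)$. ∎

### 5.3 Why Do Cheap Estimators Fail?

Either half of (1) can be met in linear time, so neither can be dropped from the theorems. The two families of estimators show this. We use the instances from the proof of Lemma 1.

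At a perfect fit, the Becker–Le Cun recursion replaces the square of a sum over paths by the sum of the squares. By Cauchy–Schwarz, it underestimates by at most a factor equal to the number of paths, so it meets the first half of (1). Now join one source to one sink by two paths, with products $1$ and $-1$. The trace does not depend on $x$, but the estimate is at least $2x^2$. So the second half fails.

The Monte Carlo estimator meets the second half, by Markov's inequality. Now join one source to two sinks, with both labels equal to $1$. The trace is at least $2x^2$. With positive probability every probe is $\pm(1,-1)$, and then the estimate does not depend on $x$. So the first half fails.

By Theorem 5, every linear-time method fails in one of these two ways on some network.

## 6 Conjectured Overhead

With $c$ outputs, $c$ backward passes give the trace exactly. We conjecture that there is a constant $\gamma>0$ such that, on some networks with $c\to\infty$, reliable estimation costs
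$$
\Omega(s\,c^{\gamma}).
$$
Theorem 3 implies this if $\omega>2$. Without that assumption, we have proved only a logarithmic overhead.

Our bounds concern worst-case real inputs and the operations listed in Section 3. The hard instances involve near-cancellation between paths, so the bounds are consistent with good accuracy on typical networks. They are also not bounds on bit complexity. For integer inputs, unit-cost arithmetic can verify matrix products deterministically in quadratic time by using very long numbers [Korec and Wiedermann, 2014].

## 7 Conclusion

In real arithmetic, no deterministic algorithm estimates the curvature of every neural network within any finite factor at the cost of backpropagation. For fully connected networks of fixed depth, such an estimate has the same exponent as exact computation. Randomness does not change this if the answer must be a certified upper bound. A linear-time estimator that is usually accurate must have some chance of grossly underestimating the curvature.

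## References

- W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.
- S. Becker and Y. Le Cun. Improving the convergence of back-propagation learning with second order methods. *Connectionist Models Summer School*, 1988.
- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 1980.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 2004.
- P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- P. Bürgisser, M. Karpinski and T. Lickteig. On randomized semi-algebraic test complexity. *Journal of Complexity*, 1993.
- O. Chapelle and D. Erhan. Improved preconditioner for Hessian free optimization. *NIPS Workshop on Deep Learning and Unsupervised Feature Learning*, 2011.
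- B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. *Discrete & Computational Geometry*, 2001.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- M. Elsayed, H. Farrahi, F. Dangel and A. R. Mahmood. Revisiting scalable Hessian diagonal approximations for applications in reinforcement learning. *ICML*, 2024.
- R. Freivalds. Fast probabilistic algorithms. *MFCS*, 1979.
- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1989.
- I. Korec and J. Wiedermann. Deterministic verification of integer matrix multiplication in quadratic time. *SOFSEM*, 2014.
- M. Künnemann. On nondeterministic derandomization of Freivalds' algorithm: consequences, avenues and algorithmic progress. *ESA*, 2018.
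- T. Lickteig. On semialgebraic decision complexity. Technical report, International Computer Science Institute, 1990.
- K. Lu, V. Vassilevska Williams, N. Wein and Z. Xu. Better lower bounds for shortcut sets and additive spanners via an improved alternation product. *SODA*, 2022.
- J. Martens, I. Sutskever and K. Swersky. Estimating the Hessian by back-propagating curvature. *ICML*, 2012.
- R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
- V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 1973.
- V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 1987.
- K. Wimmer, Y. Wu and P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
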